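\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Cooptimizing Safety and Performance with a Priced Control Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autonomous system has to do its task well while staying safe, and state-constrained optimal control expresses both demands at once. Wang, Dhande, and Bansal replaced the state constraint by a control constraint. Assuming that the set of safe controls is lower hemicontinuous, they derived a Hamilton-Jacobi-Bellman equation (HJB-PDE) for the value function. We show that this equation can have infinitely many continuous solutions, and we give a replacement in the same dimension. The setting is a control-affine system with a compact convex control set and a running cost convex in the control. The tolerance in the control constraint becomes an additional control, bought at price $\lambda$. The resulting Hamiltonian is discontinuous, yet we prove a comparison principle with no controllability assumption. We need only a tangency condition. It follows from lower hemicontinuity, and it also holds for every semialgebraic constraint function and for any positive clearance from an arbitrary closed obstacle. Under this condition, the unique solution increases to the state-constrained value at every safe state. It equals that value, with the same optimal controls, once $\lambda$ exceeds the calmness constant of the state. This constant may be infinite, but for each state it is below $\lambda$ for all feasible safety margins outside a set of measure $O(1/\lambda)$. In a planar case study, our formulation is exact while no continuous running penalty is.
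\end{abstract}

\begin{IEEEkeywords}
Optimal control, State constraints, Viscosity solutions
\end{IEEEkeywords}

\section{Introduction}

A controller for an autonomous system is judged by how well it completes a task and by whether it keeps the system out of harm. The most efficient trajectories often run along the edge of the safe region, so neither question can be settled alone.

Existing methods differ in when they take safety into account. Safety filters \cite{ames} correct a nominal controller at runtime, and predictive controllers \cite{wangmpc} impose safety over a receding horizon. Neither aims at global optimality. Dynamic programming for the state-constrained problem does, but it needs an equation that singles out the value function.

Such equations come in two kinds. The first kind keeps the constraint and assumes some controllability: an inward pointing condition \cite{soner,cdl}, a higher-order version of it \cite{ckr}, an outward pointing condition \cite{fp}, or local controllability on certain strata of the constraint set \cite{hz}. Without these assumptions, further boundary information has to be added to the equation \cite{bfz}. The second kind removes the constraint. The epigraph method \cite{abz} is exact and needs no controllability, but it adds a state variable. Continuous running penalties \cite{cdl,kjk} keep the dimension, but in general they recover the value only in a limit.

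Wang, Dhande, and Bansal \cite{wdb} proposed to keep both the dimension and exactness by restricting the controls to those that preserve safety. Their main theorem states that the value function is a viscosity solution of the resulting HJB-PDE if the set of safe controls is lower hemicontinuous. They verify this hypothesis when the safety value function is continuously differentiable and the control constraint is relaxed by a tolerance $\gamma>0$, which gives up safety. Related reductions in stochastic control likewise assume a smooth boundary and lower hemicontinuous boundary controls \cite{bei,bde}. Uniqueness is not addressed in \cite{wdb}. Section~\ref{sec:case} shows that one polygonal obstacle can rule out lower hemicontinuity, and that continuity and uniqueness can each fail when it holds.

In this work, we let the controller choose $\gamma$ and charge it $\lambda\gamma$ per unit time. The total charge is $\lambda$ times the upward variation of a function that measures the violation. This quantity is additive in time, so it needs no extra state. It dominates the largest violation, so a finite price can be exact. The charge jumps at the constraint boundary, but only for velocities that cross the boundary, and a trajectory has such velocities there only on a null set of times. This last fact yields a comparison principle. Comparison across a discontinuity is usually obtained from controllability at the interface \cite{bc}, which we do not assume.

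Several of our tools are known. Pricing a slack variable is common in predictive control \cite{km}. The link between calmness and exact penalties, and the fact that almost every perturbed problem is calm, are due to Clarke \cite[Sec.~6.4]{clarke}. Control constraints built from generalized gradients appear in \cite{gisd}. Bracketing the solutions of a discontinuous equation between two value functions is the approach of Garavello and Soravia \cite{gs}. What we add is a control constraint for which this bracket closes. We know of no earlier result that combines the original dimension, comparison without controllability, and exactness at a finite parameter.

Under the standing assumptions of Section~\ref{sec:form}, our contribution has three parts.
\begin{enumerate}
\item Under a tangency condition, the priced HJB-PDE has a comparison principle and a unique, continuous solution (Theorem~\ref{thm:main}). This condition is strictly weaker than either regularity hypothesis of \cite{wdb} (Proposition~\ref{prop:classes} and Section~\ref{sec:diamond}).
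\item Under the same condition, the solution converges to the state-constrained value at every safe state and equals it at calm states for finite $\lambda$ (Theorem~\ref{thm:equiv}). For any Lipschitz constraint and each state, we give a sharp bound on the set of margins at which exactness fails (Theorem~\ref{thm:margin}).
\item Under the tangency condition, a scheme that uses no gradients converges to the solution. Its controller is asymptotically safe and optimal at states whose calmness constant is below $\lambda$ (Theorem~\ref{thm:scheme}).
\end{enumerate}

\section{Problem Formulation}\label{sec:form}

We consider the system $\dot x=f(x,u)=f_1(x)+f_2(x)u$ with state $x\in\R^n$ and control $u$ in a nonempty compact convex set $\U$. The dynamics $f$, the running cost $r(x,u)$, and the final cost $\phi(x)$ are bounded and Lipschitz, and $r$ is convex in $u$. The constraint function $l:\R^n\to\R$ is Lipschitz. These are the assumptions of \cite{wdb}, with state space $\R^n$ and with compactness of $\U$ made explicit. They hold throughout.

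We write $z=(x,t)$, $Q=\R^n\times[0,T]$, $F(z,u)=(f(x,u),1)$, and $s^\pm=\max\{\pm s,0\}$. A point $z\in Q$ and a measurable control signal $\bu$ generate a state trajectory $\xi$ on $[t,T]$. We put $\zeta(\tau)=(\xi(\tau),\tau)$, so that $\dot\zeta=F(\zeta,\bu)$ almost everywhere (a.e.).

\begin{problem}[State-Constrained Problem with Margin $c\in\R$]\label{prob:state}
\begin{align*}
V^c(z)=\inf_{\bu}\quad &J(z,\bu)=\int_t^T r(\xi(\tau),\bu(\tau))\,d\tau+\phi(\xi(T))\\
\text{s.t.}\quad &l(\xi(\tau))\ge c\quad\forall\tau\in[t,T].
\end{align*}
\end{problem}

Our target is $V=V^0$, and we call $\bu$ \emph{safe} if it is feasible for $c=0$. Every statement about margin $0$ applies to margin $c$ after replacing $l$ by $l-c$. Two control signals from the same point differ in cost by at most
\[
\omega=T(\sup r-\inf r)+\sup\phi-\inf\phi .
\]
When $V^c(z)$ is finite, the \emph{calmness constant} is
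\begin{equation}\label{eq:kappa}
\kappa^c(z)=\sup_{\delta>0}\frac{V^c(z)-V^{c-\delta}(z)}{\delta}\in[0,\infty].
\end{equation}
It is the largest saving available per unit of violation. We write $\kappa=\kappa^0$ and call $z$ \emph{calm} if $\kappa(z)<\infty$.

\section{Background: Reachability and Viscosity Solutions}

The safety value function $V_s(z)=\sup_\bu\min_{\tau\in[t,T]}l(\xi(\tau))$ is Lipschitz on $Q$ and satisfies $V_s\le l$. We write $\Sa^c=\{V_s\ge c\}$ and assume that the safe set $\Sa=\Sa^0$ is nonempty. A trajectory that is feasible for margin $c$ stays in $\Sa^c$.

Let $G(z,p)$ be a Hamiltonian. A bounded upper semicontinuous (usc) function $w$ on $Q$ is a \emph{subsolution for $G$} if $w(\cdot,T)\le\phi$ and
\[
\partial_t\psi(z)+G(z,\nabla_x\psi(z))\ge0
\]
whenever $\psi\in C^1$ and $w-\psi$ has a local maximum relative to $Q$ at a point $z$ with $t<T$. A bounded lower semicontinuous (lsc) function is a \emph{supersolution for $G$} if the reverse inequalities hold, with minima in place of maxima. Following Ishii, a bounded function $w$ is a \emph{viscosity solution} if $w^*$ is a subsolution for $G^*$ and $w_*$ is a supersolution for $G_*$. The stars denote the usc and lsc envelopes.

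We use two standard facts \cite{bcd,barles}. Let $\ell$ be bounded and Lipschitz on $Q\times\U$. Put $J_\ell=\int_t^T\ell(\zeta,\bu)\,d\tau+\phi(\xi(T))$ and $W_\ell=\inf_\bu J_\ell$.

\emph{(F1)} The control signals form a weakly sequentially compact subset of $L^2$. If initial points converge and controls converge weakly, the trajectories converge uniformly. If $\ell$ is convex in $u$, then $J_\ell$ is lsc under this convergence. Consequently, Prob.~\ref{prob:state} has a minimizer exactly when $z\in\Sa^c$, and $(z,c)\mapsto V^c(z)$ is lsc.

\emph{(F2)} $W_\ell$ is a continuous viscosity solution for $H_\ell(z,p)=\min_{u\in\U}\{p\cdot f+\ell\}$. It lies above every subsolution and below every supersolution for $H_\ell$.

For a Lipschitz function $g$, Clarke's derivative is
\[
g^\circ(z;v)=\limsup_{z'\to z,\ s\downarrow0}\frac{g(z'+sv)-g(z')}{s}=\max_{q\in\partial g(z)}q\cdot v .
\]
It is usc in $(z,v)$, and it is convex and $\Lip(g)$-Lipschitz in $v$ \cite[Ch.~2]{clarke}.

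Finally, let $T_\Sa(z)$ be the contingent cone, the set of limits of $(z_k-z)/s_k$ with $z_k\in\Sa$ and $s_k\downarrow0$. For $z\in\Sa$ with $t<T$, the maximal set of safe controls and the HJB-PDE of \cite{wdb} are
\begin{gather}
\U_s^*(z)=\{u\in\U: F(z,u)\in T_\Sa(z)\},\label{eq:Us}\\
\partial_tw+H_0(z,\nabla_xw)=0,\qquad H_0(z,p)=\min_{u\in\U_s^*(z)}\{p\cdot f(x,u)+r(x,u)\},\label{eq:hard}
\end{gather}
with $w(\cdot,T)=\phi$. For \eqref{eq:Us} and \eqref{eq:hard}, extrema, envelopes, and hemicontinuity are taken relative to $\Sa$.

\begin{note}
In \cite{wdb}, safe controls are defined through the limit of $V_s$ along a trajectory as the elapsed time tends to zero. Since $V_s$ is continuous, that limit does not depend on the control. We therefore use the first-order reading \eqref{eq:Us}. Where $V_s$ is $C^1$ with nonzero gradient, it says that $\dot V_s\ge0$ on $\{V_s=0\}$.
\end{note}

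\section{Method}

We first define the priced problem and relate it to Prob.~\ref{prob:state}. We then prove the comparison principle, construct the control constraint, and synthesize a controller. We close by returning to equation \eqref{eq:hard}.

\subsection{Control-Constrained Problem with a Priced Tolerance}

\begin{definition}[Violation Function]\label{def:g}
A Lipschitz function $g:\R^{n+1}\to[0,\infty)$ is a \emph{violation function} if
\begin{itemize}
\item[(G1)] $g=0$ on $\Sa$, and $g(x,t)\ge l(x)^-$ on $Q$;
\item[(G2)] $g$ is $C^1$ on the open set $\{g>0\}$.
\end{itemize}
It is \emph{tangential} if, in addition,
\begin{itemize}
\item[(T)] along every trajectory, $g^\circ(\zeta(\tau);\dot\zeta(\tau))\le0$ for a.e.\ $\tau$ at which $g(\zeta(\tau))=0$.
\end{itemize}
\end{definition}

Condition (T) does not ask for any control to point in a particular direction. Section~\ref{sec:construct} shows that violation functions always exist and that (T) is mild. With $M=\Lip(g)\sup|F|$, our control constraint is
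\begin{equation}\label{eq:Ug}
\U_g(z)=\{(u,\gamma)\in\U\times[0,M]:\ g^\circ(z;F(z,u))\le\gamma\}.
\end{equation}

\begin{note}
If $V_s$ is the restriction of a $C^1$ Lipschitz function, we may take $g=V_s^-$. Then \eqref{eq:Ug} imposes nothing where $V_s>0$ and imposes $\dot V_s\ge-\gamma$ where $V_s\le0$. This is the lower bound used in \cite{wdb}, except that $\gamma$ is now a control.
\end{note}

\begin{problem}[Priced Control-Constrained Problem, $\lambda>0$]\label{prob:priced}
\begin{align*}
V_\lambda(z)=\inf_{\bu,\gamma}\quad &J(z,\bu)+\lambda\int_t^T\gamma(\tau)\,d\tau\\
\text{s.t.}\quad &(\bu(\tau),\gamma(\tau))\in\U_g(\zeta(\tau))\quad\text{for a.e. }\tau\in[t,T].
\end{align*}
\end{problem}

The least admissible tolerance is $P(z,u)=g^\circ(z;F(z,u))^+\in[0,M]$, so $V_\lambda=\inf_\bu\{J+\lambda\int P\}$. The function $P$ is usc, and it is convex and uniformly Lipschitz in $u$. We also need the lsc minorant
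\[
\underline P(z,u)=\begin{cases}(\nabla g(z)\cdot F(z,u))^+&\text{if }g(z)>0,\\ 0&\text{if }g(z)=0,\end{cases}
\]
together with $\Gamma(z,\bu)=\int_t^T\underline P(\zeta,\bu)\,d\tau$ and $\underline V_\lambda=\inf_\bu\{J+\lambda\Gamma\}$.

\begin{lemma}\label{lem:basic}
Let $g$ be a violation function.
\begin{itemize}
\item[(a)] $\U_g$ is lower hemicontinuous, with nonempty compact convex values.
\item[(b)] $\Gamma$ is the upward variation of $g\circ\zeta$, and it is weakly lsc in $\bu$.
\item[(c)] If $z\in\Sa$, then $\max_\tau l(\xi(\tau))^-\le\Gamma(z,\bu)$, and $\Gamma(z,\bu)=0$ if and only if $\bu$ is safe.
\item[(d)] If $g$ is tangential, then $\Gamma=\int_t^TP(\zeta,\bu)\,d\tau$ for all $z$ and $\bu$. Hence $\underline V_\lambda=V_\lambda$ on $Q$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) We have $\U_g(z)=\{(u,\gamma):u\in\U,\ P(z,u)\le\gamma\le M\}$, which is nonempty, compact, and convex. Take $(u,\gamma)\in\U_g(z)$ and $z_k\to z$. Put $\gamma_k=\max\{\gamma,P(z_k,u)\}$. Then $(u,\gamma_k)\in\U_g(z_k)$, and $\gamma_k\to\gamma$ because $P$ is usc.

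(b) The Lipschitz function $g\circ\zeta$ has derivative zero a.e.\ on its zero set, and derivative $\nabla g\cdot F$ a.e.\ elsewhere. Thus
\[
\Gamma=\int_t^T\big((g\circ\zeta)'\big)^+d\tau=\sup\sum_j\big(g(\zeta(\tau_{j+1}))-g(\zeta(\tau_j))\big)^+,
\]
where the supremum is over partitions of $[t,T]$. Each sum is weakly continuous in $\bu$ by (F1).

(c) Since $g(z)=0$, we have $l(\xi(\tau))^-\le g(\zeta(\tau))\le\Gamma$. A safe trajectory stays in $\Sa$, where $g=0$, so it has $\Gamma=0$.

(d) By (G2), $P=\underline P$ on $\{g>0\}$. By (T), $P(\zeta,\bu)=0$ at a.e.\ time at which $g(\zeta)=0$.
\end{IEEEproof}

Suppose $z\in\Sa$ is calm. Take any $\bu$ and let $\delta=\max_\tau l(\xi(\tau))^-$. Then $\bu$ is feasible for margin $-\delta$, so \eqref{eq:kappa} and Lemma~\ref{lem:basic}(c) give
\begin{equation}\label{eq:key}
J(z,\bu)\ge V(z)-\kappa(z)\,\delta\ge V(z)-\kappa(z)\,\Gamma(z,\bu).
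\end{equation}

\begin{theorem}\label{thm:equiv}
Let $g$ be a tangential violation function, and let $z\in\Sa$.
\begin{itemize}
\item[(i)] $\bu$ is safe if and only if $(\bu,0)$ is feasible for Prob.~\ref{prob:priced}.
\item[(ii)] Prob.~\ref{prob:priced} has a minimizer, and every minimizer keeps $l\ge-\omega/\lambda$. Moreover, $V^{-\omega/\lambda}(z)\le V_\lambda(z)\le V(z)$, and $V_\lambda(z)\uparrow V(z)$ as $\lambda\to\infty$.
\item[(iii)] If $\lambda>\kappa(z)$, then $V_\lambda(z)=V(z)$. The minimizers of Prob.~\ref{prob:priced} are then exactly the pairs $(\bu,0)$ with $\bu$ optimal for Prob.~\ref{prob:state} at margin $0$.
\item[(iv)] For any $\lambda'>\lambda$, we have $V_\lambda(z)=V(z)$ if and only if $V_\lambda(z)=V_{\lambda'}(z)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Part (i) follows from Lemma~\ref{lem:basic}(c) and (d). It implies $V_\lambda(z)\le V(z)$.

(ii) By Lemma~\ref{lem:basic}(d), Prob.~\ref{prob:priced} amounts to minimizing $J+\lambda\Gamma$ and taking $\gamma=P(\zeta,\bu)$. A minimizer exists by (F1) and Lemma~\ref{lem:basic}(b). It satisfies $\lambda\Gamma\le V(z)-J\le\omega$, so it keeps $l\ge-\omega/\lambda$. Hence $V_\lambda(z)\ge J\ge V^{-\omega/\lambda}(z)$. The limit follows because $V_\lambda$ is nondecreasing in $\lambda$ and $V^c(z)$ is lsc in $c$.

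(iii) Every feasible pair has $\Gamma\le\int\gamma$. By \eqref{eq:key}, its cost is at least $V(z)+(\lambda-\kappa(z))\int\gamma$. Hence $V_\lambda(z)=V(z)$, and every minimizer has $\gamma=0$ a.e. Part (i) identifies the minimizers.

(iv) One direction follows from $V_\lambda\le V_{\lambda'}\le V$. For the other, a minimizer at price $\lambda'$ satisfies
\[
V_\lambda(z)\le J+\lambda\Gamma=V_{\lambda'}(z)-(\lambda'-\lambda)\Gamma .
\]
If the two values agree, then $\Gamma=0$. The minimizer is then safe, so $V_{\lambda'}(z)\ge V(z)$.
\end{IEEEproof}

Part (iv) identifies the states at which the formulation is exact without knowledge of $\kappa$. Part (ii), applied with a margin $c\ge\omega/\lambda$, shows that every minimizer starting in $\Sa^c$ satisfies the original constraint $l\ge0$, whether or not the state is calm.

\subsection{Solving the Priced Problem}

The HJB-PDE of Prob.~\ref{prob:priced} is posed on all of $Q$:
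\begin{equation}\label{eq:hjb}
\begin{gathered}
\partial_tw+H(z,\nabla_xw)=0,\qquad w(\cdot,T)=\phi,\\
H(z,p)=\min_{(u,\gamma)\in\U_g(z)}\{p\cdot f(x,u)+r(x,u)+\lambda\gamma\}.
\end{gathered}
\end{equation}
The minimization is a convex program. Since $H=\min_{u\in\U}\{p\cdot f+r+\lambda P\}$, the Hamiltonian is usc. The function $\underline H=\min_{u\in\U}\{p\cdot f+r+\lambda\underline P\}$ is lsc and at most $H$, so $\underline H\le H_*$. Every supersolution for $H_*$ is therefore a supersolution for $\underline H$. We now state our main result.

\begin{theorem}\label{thm:main}
Let $g$ be a violation function and $\lambda>0$. Let $w_1$ be a subsolution for $H$ and $w_2$ a supersolution for $\underline H$.
\begin{itemize}
\item[(i)] $V_\lambda$ is a viscosity solution of \eqref{eq:hjb}. Moreover, $w_1\le V_\lambda$ and $\underline V_\lambda\le w_2$ on $Q$.
\item[(ii)] If $g$ is tangential, then $w_1\le V_\lambda\le w_2$ on $Q$. In this case $V_\lambda$ is continuous and is the only viscosity solution of \eqref{eq:hjb}.
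\end{itemize}
\end{theorem}

\begin{IEEEproof}
We construct Lipschitz functions $\underline P_k\le\underline P\le P\le\overline P_k$. We denote by $\underline W_k,\underline H_k$ and $\overline W_k,\overline H_k$ the value functions and Hamiltonians of (F2) for the running costs $r+\lambda\underline P_k$ and $r+\lambda\overline P_k$.

\textit{Step 1: Approximation from above.} Let
\[
\overline P_k(z,u)=\sup_{z'\in\R^{n+1}}\{P(z',u)-k|z-z'|\}.
\]
This function is Lipschitz in $(z,u)$ and takes values in $[0,M]$. It decreases to $P$ because $P$ is bounded and usc. By dominated convergence and an exchange of infima, $\overline W_k\downarrow V_\lambda$. Likewise $\overline H_k\downarrow H$. In particular, $V_\lambda$ is usc. Since $\overline H_k\ge H$, the function $w_1$ is a subsolution for $\overline H_k$. By (F2), $w_1\le\overline W_k$ for every $k$, so $w_1\le V_\lambda$.

\textit{Step 2: Approximation from below.} Choose continuous cutoffs $0\le\chi_j\le1$ with compact support in $\{g>0\}$ that converge pointwise to $1$ on that set. By (G2), $\chi_j\nabla g$, extended by zero, is continuous with compact support. Choose a smooth compactly supported field $q_j$ with $\sup|q_j-\chi_j\nabla g|\cdot\sup|F|\le1/j$, and let
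\[
\underline P_k(z,u)=\max_{j\le k}\big(q_j(z)\cdot F(z,u)-1/j\big)^+ .
\]
This function is bounded, Lipschitz, and convex in $u$. We have $q_j\cdot F-1/j\le\chi_j\nabla g\cdot F\le\underline P$, and $q_j\to\nabla g$ on $\{g>0\}$. Hence $\underline P_k\uparrow\underline P$.

We claim that $\underline W_k\uparrow\underline V_\lambda$. Fix $z$. By (F1), there are minimizers $\bu_k$ for $\underline W_k(z)$, and a subsequence converges weakly to some $\bu$. For fixed $j$, we have $\underline P_j\le\underline P_k$ when $k\ge j$, so (F1) gives
\[
J(z,\bu)+\lambda\int_t^T\underline P_j(\zeta,\bu)\,d\tau\le\lim_k\underline W_k(z).
\]
Letting $j\to\infty$ yields $\underline V_\lambda(z)\le\lim_k\underline W_k(z)$. The reverse inequality follows from $\underline P_k\le\underline P$. This proves the claim and shows that $\underline V_\lambda$ is lsc. Since $\underline H_k\le\underline H$, the function $w_2$ is a supersolution for $\underline H_k$. By (F2), $w_2\ge\underline W_k$ for every $k$, so $w_2\ge\underline V_\lambda$.

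\textit{Step 3: $V_\lambda$ is a solution.} The running costs are bounded uniformly in $k$, so $|\overline W_k(z)-\phi(x)|\le C(T-t)$ with $C$ independent of $k$. Both envelopes of $V_\lambda$ therefore equal $\phi$ at time $T$. The continuous functions $\overline W_k$ decrease to $V_\lambda$, so their upper and lower half-relaxed limits are $V_\lambda$ and $(V_\lambda)_*$. As usual, it suffices to test at strict extrema.

Suppose $V_\lambda-\psi$ has a strict local maximum at $z$, with $t<T$. Along a subsequence, $\overline W_k-\psi$ has local maxima $z_k\to z$ \cite[Ch.~V]{bcd}. For $j\le k$,
\[
0\le\partial_t\psi(z_k)+\overline H_k(z_k,\nabla_x\psi(z_k))\le\partial_t\psi(z_k)+\overline H_j(z_k,\nabla_x\psi(z_k)).
\]
Letting $k\to\infty$ and then $j\to\infty$ gives the subsolution inequality for $H$. If $(V_\lambda)_*-\psi$ has a strict local minimum at $z$, we obtain local minima $z_k\to z$ in the same way. At these points $\partial_t\psi+H\le\partial_t\psi+\overline H_k\le0$, and the lower limit gives the supersolution inequality for $H_*$. This proves (i).

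\textit{Step 4: Uniqueness.} If $g$ is tangential, then $\underline V_\lambda=V_\lambda$ by Lemma~\ref{lem:basic}(d). This function is both usc and lsc, and Steps 1 and 2 give $w_1\le V_\lambda\le w_2$. Any viscosity solution $w$ then satisfies $w^*\le V_\lambda\le w_*$, so $w=V_\lambda$.
\end{IEEEproof}

We next measure how often a given price is high enough. The following result does not use (T).

\begin{theorem}\label{thm:margin}
For each margin $c$, let $g^c$ be any violation function for $l-c$.
\begin{itemize}
\item[(i)] Fix $z\in Q$ and $\lambda>0$. For all $c\le V_s(z)$ outside a set of Lebesgue measure at most $\omega/\lambda$, we have $\kappa^c(z)<\lambda$, and every viscosity solution $w$ of \eqref{eq:hjb} with $g=g^c$ satisfies $w(z)=V^c(z)$.
\item[(ii)] Let $\mu$ be a finite Borel measure on $Q$. For a.e.\ $c$,
\[
\mu\{z\in\Sa^c:\kappa^c(z)\ge\lambda\}=O(\lambda^{-1}\log^2\lambda)\quad\text{as }\lambda\to\infty .
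\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(i) We use F.~Riesz's rising sun argument. On $(-\infty,V_s(z)]$, the function $\nu(c)=V^c(z)$ is nondecreasing, with values in a closed interval of length $\omega$. Let
\[
m(c)=\inf_{\delta\ge0}\{\nu(c-\delta)+\lambda\delta\}.
\]
Then $m$ is nondecreasing and $\lambda$-Lipschitz, with values in the same interval. Also, $\kappa^c(z)>\lambda$ if and only if $m(c)<\nu(c)$. For $0<s\le V_s(z)-c$,
\[
\min\{m(c)+\lambda s,\ \nu(c)\}\le m(c+s)\le m(c)+\lambda s .
\]
So $m$ has right derivative $\lambda$ at each $c<V_s(z)$ with $m(c)<\nu(c)$. It follows that
\[
\lambda\,|\{c:\kappa^c(z)>\lambda\}|\le\int m'(c)\,dc\le\omega .
\]
Applying this at prices that increase to $\lambda$ gives
\begin{equation}\label{eq:weak}
|\{c\le V_s(z):\kappa^c(z)\ge\lambda\}|\le\omega/\lambda .
\end{equation}

Discard this set, the endpoint $V_s(z)$, and the countably many discontinuities of $\nu$. Fix a remaining margin $c$, and form $V_\lambda$ and $\underline V_\lambda$ from $g^c$. By \eqref{eq:key}, $\underline V_\lambda(z)\ge\nu(c)$. For $c<c'\le V_s(z)$, an optimal trajectory for margin $c'$ stays in $\Sa^{c'}$. Since $V_s$ is continuous, it lies in the interior of $\Sa^c$ for $t<\tau<T$, and $P=0$ there. Thus $V_\lambda(z)\le\nu(c')$, and $c'\downarrow c$ gives $V_\lambda(z)\le\nu(c)$. By Theorem~\ref{thm:main}(i), $\underline V_\lambda\le w\le V_\lambda$, so $w(z)=\nu(c)$.

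(ii) By monotonicity, the supremum in \eqref{eq:kappa} may be taken over rational $\delta$. Hence $\kappa^c(z)$ is Borel in $(z,c)$. Let $\beta_k(c)=\mu\{z\in\Sa^c:\kappa^c(z)\ge2^k\}$. By \eqref{eq:weak} and Fubini's theorem, $\int\beta_k\,dc\le2^{-k}\omega\mu(Q)$. So $\sum_{k\ge1}2^kk^{-2}\beta_k(c)$ is finite for a.e.\ $c$. For such $c$ we have $\beta_k(c)=O(k^22^{-k})$, which gives the claim.
\end{IEEEproof}

\begin{note}
The bound $\omega/\lambda$ cannot be improved by a constant factor. Take $\dot x=u\in[-1,1]$, $T=1$, $l=x$, $r=0$, $\phi=\max\{-1,\min\{x,0\}\}$, $g^c=(c-x)^+$, and $z=(0,0)$. Then $\omega=1$, and $V^c(z)=c$ for $c\in(-1,0]$. For any $\lambda<1$, the control $u=-1$ has priced cost $-1+\lambda(c+1)<c$. So exactness fails on a set of margins of measure $1$.
\end{note}

\subsection{Constructing the Control Constraint}\label{sec:construct}

We first show that (G2) can always be arranged without losing (T). The construction is Lieberman's regularized distance \cite{lieb}.

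\begin{proposition}\label{prop:smooth}
Let $g_0\ge0$ be a Lipschitz function on $\R^{n+1}$ that satisfies (G1), for example $g_0=l^-$. Then there is a violation function $g$ with $g_0\le g\le3g_0$. If $g_0$ satisfies (T), so does $g$.
\end{proposition}

\begin{IEEEproof}
Let $L>0$ be a Lipschitz constant of $g_0$, and let $\eta$ be a smooth probability density supported in the unit ball. For $s\ge0$, put
\[
A(z,s)=\int g_0\Big(z+\frac{s\,y}{2L}\Big)\eta(y)\,dy .
\]
This function is nonnegative, $L$-Lipschitz in $z$, $\frac12$-Lipschitz in $s$, and smooth for $s>0$. Hence $s=A(z,s)$ has a unique solution $\sigma(z)\ge0$, and $\sigma$ is $2L$-Lipschitz. Since $A(z,0)=g_0(z)$, we have $|\sigma-g_0|\le\sigma/2$, that is, $\frac23g_0\le\sigma\le2g_0$. By the implicit function theorem, $\sigma$ is smooth on $\{\sigma>0\}$. So $g=\frac32\sigma$ is a violation function with the same zero set as $g_0$.

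Now suppose $g_0(z)=0$ and $g_0^\circ(z;v)\le0$. Fix $\epsilon>0$ and let $D=\sigma(z'+sv)-\sigma(z')$. Then
\[
D\le\tfrac12|D|+A(z'+sv,\sigma(z'))-A(z',\sigma(z')).
\]
The last difference is an average of the quantities $g_0(z''+sv)-g_0(z'')$ over points with $|z''-z'|\le\sigma(z')/(2L)\le|z'-z|$. It is therefore at most $\epsilon s$ when $z'$ is close to $z$ and $s>0$ is small. Then $D\le2\epsilon s$, and so $g^\circ(z;v)\le0$.
\end{IEEEproof}

In the next result, (a) and (b) are the two regularity hypotheses used in \cite{wdb}. Conditions (c) and (d) involve neither the dynamics nor $V_s$.

\begin{proposition}\label{prop:classes}
A tangential violation function exists in each of the following cases.
\begin{itemize}
\item[(a)] $\U_s^*$ is lower hemicontinuous.
\item[(b)] $V_s$ is $C^1$.
\item[(c)] $l$ is obtained by finitely many maxima and minima from Lipschitz functions, each of which is $C^1$, locally semiconvex, locally semiconcave, or semialgebraic.
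\item[(d)] $l=\dist(\cdot,O)-c$, where $O$ is any nonempty closed set and $c>0$.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{prop:smooth}, it suffices to find $g_0$ satisfying (G1) and (T).

\textit{Case 1: (a).} Let $g_0=L\dist(\cdot,\Sa)$ with $L>\Lip(l)$. Since $l\ge0$ on $\Sa$, (G1) holds. Fix a trajectory and let $I=\{\tau:\zeta(\tau)\in\Sa\}$. For a.e.\ $\tau\in I$, we have $\tau<T$ and $\dot\zeta(\tau)=F(\zeta(\tau),\bu(\tau))$, and $\tau$ is a limit of larger points of $I$. At such a time, $\bu(\tau)\in\U_s^*(\zeta(\tau))$.

If $z_k\to\zeta(\tau)$ in $\Sa$, lower hemicontinuity gives $u_k\to\bu(\tau)$ with $F(z_k,u_k)\in T_\Sa(z_k)$. Thus $\dot\zeta(\tau)$ lies in the lower limit of the contingent cones. For a closed set, this lower limit is Clarke's tangent cone \cite[Thm.~6.26]{rw}. That cone consists of the directions in which Clarke's derivative of the distance function vanishes \cite[Sec.~2.4]{clarke}. This is (T).

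\textit{Case 2: (b), (c), and (d).} Say that a Lipschitz function $h$ \emph{obeys the chain rule} on an open set $N$ if, along every Lipschitz curve $\zeta$ and for a.e.\ $\tau$ with $\zeta(\tau)\in N$,
\[
(h\circ\zeta)'(\tau)=q\cdot\dot\zeta(\tau)\quad\forall q\in\partial h(\zeta(\tau)).
\]
Clarke regular functions and semialgebraic functions obey it \cite[Sec.~5]{ddkl}. The former include the $C^1$ and the locally semiconvex functions. The rule is preserved by $h\mapsto-h$. It is also preserved by maxima. Indeed, the derivatives of $h_1\circ\zeta$, $h_2\circ\zeta$, and their maximum agree a.e.\ on $\{h_1\circ\zeta=h_2\circ\zeta\}$, and $\partial\max\{h_1,h_2\}$ lies in the convex hull of $\partial h_1\cup\partial h_2$.

In case (b), let $h$ be a Lipschitz extension of $V_s$. In cases (c) and (d), let $h(x,t)=l(x)$, and recall that $\dist(\cdot,O)$ is locally semiconcave outside $O$. In each case, $h$ obeys the chain rule on a neighborhood of $\{h=0,\ 0<t<T\}$, and $g_0=h^-$ satisfies (G1). Where $h>0$, we have $g_0^\circ=0$. At a.e.\ time with $h(\zeta)=0$, we have $(h\circ\zeta)'=0$, so $q\cdot\dot\zeta=0$ for all $q\in\partial h(\zeta)$. Since $\partial g_0$ lies in the convex hull of $\{0\}\cup(-\partial h)$, (T) follows.
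\end{IEEEproof}

\subsection{Synthesizing a Controller without Gradients}

The controller in \cite{wdb} uses the gradients of $V$ and $V_s$, which need not exist. The comparison principle lets us avoid them. Let $\Delta=T/N$ and $Q_\Delta=\R^n\times\{0,\Delta,\dots,T\}$. Let $z^u$ be the point reached from $z$ by holding the control $u$ for time $\Delta$. Define $W^\Delta(\cdot,T)=\phi$ and
\begin{equation}\label{eq:scheme}
W^\Delta(z)=\min_{u\in\U}\Big\{\int_t^{t+\Delta}r(\xi,u)\,d\tau+\lambda\big(g(z^u)-g(z)\big)^++W^\Delta(z^u)\Big\}.
\end{equation}
By backward induction, $W^\Delta$ is continuous in $x$ and the minimum is attained. The controller $\pi^\Delta$ applies a minimizer at each sampling time and holds it until the next.

\begin{theorem}\label{thm:scheme}
Let $g$ be a tangential violation function. As $\Delta\to0$, $W^\Delta-V_\lambda\to0$ uniformly over the points of $Q_\Delta$ in any bounded set. Let $z\in\Sa\cap Q_\Delta$ with $\kappa(z)<\lambda$, and put $\epsilon_\Delta=|W^\Delta(z)-V_\lambda(z)|$. Then the trajectory of $\pi^\Delta$ from $z$ satisfies
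\[
J\le V(z)+\epsilon_\Delta,\qquad\min_{\tau\in[t,T]}l(\xi(\tau))\ge-\frac{\epsilon_\Delta+\lambda M\Delta}{\lambda-\kappa(z)} .
\]
\end{theorem}

\begin{IEEEproof}
We follow Barles and Souganidis \cite{bs}. We have $|W^\Delta-\phi|\le C(T-t)$ uniformly in $\Delta$. So the upper and lower half-relaxed limits $w_1$ and $w_2$ of $W^\Delta$ are bounded and equal $\phi$ at time $T$.

Let $w_1-\psi$ have a strict local maximum at $z$, with $t<T$. There are steps $\Delta_j\to0$ and points $z_j\to z$ that maximize $W^{\Delta_j}-\psi$ over the part of $Q_{\Delta_j}$ in a fixed closed ball about $z$. For every $u$ and all large $j$, \eqref{eq:scheme} gives
\begin{equation}\label{eq:cons}
0\le\int_{t_j}^{t_j+\Delta_j}r\,d\tau+\lambda\big(g(z_j^u)-g(z_j)\big)^++\psi(z_j^u)-\psi(z_j).
\end{equation}
Here $z_j^u=z_j+\Delta_jF(z,u)+o(\Delta_j)$. Dividing by $\Delta_j$ and using the definition of $g^\circ$ gives $0\le r+\lambda P+\nabla\psi\cdot F$ at $(z,u)$. So $w_1$ is a subsolution for $H$.

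At a strict local minimum of $w_2-\psi$, the reverse of \eqref{eq:cons} holds for minimizers $u_j$ in \eqref{eq:scheme}. We may assume $u_j\to u$. If $g(z)=0$, we drop the nonnegative middle term. If $g(z)>0$, we expand it using (G2). Either way, $0\ge r+\lambda\underline P+\nabla\psi\cdot F$ at $(z,u)$. So $w_2$ is a supersolution for $\underline H$. Theorem~\ref{thm:main}(ii) gives $w_1\le V_\lambda\le w_2$, which is the stated convergence.

Along the closed-loop trajectory, $W^\Delta(z)=J+\lambda\Sigma$, where $\Sigma$ is the sum of the positive increments of $g$ between sampling times. Since $V_\lambda(z)=V(z)$, we get $J\le V(z)+\epsilon_\Delta$. The violation $\delta=\max_\tau l(\xi(\tau))^-$ is at most $\Sigma+M\Delta$. By \eqref{eq:key},
\[
V(z)+\epsilon_\Delta\ge J+\lambda(\delta-M\Delta)\ge V(z)+(\lambda-\kappa(z))\delta-\lambda M\Delta ,
\]
which gives the second bound.
\end{IEEEproof}

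\subsection{The Equation with Zero Tolerance}

For completeness, we show that the existence statement of \cite{wdb} needs no hemicontinuity once discontinuous solutions are admitted. This is a direct application of viability theory \cite{aubin}.

\begin{proposition}\label{prop:hard}
$V$ is a viscosity solution of \eqref{eq:hard} on $\Sa$. It is a supersolution for $H_0$ itself, and $H_0^*=H_0$ if $\U_s^*$ is lower hemicontinuous.
\end{proposition}

\begin{IEEEproof}
The last claim is immediate from the definition of $H_0$. On $\Sa$, $V$ is lsc and $|V-\phi|\le C(T-t)$, which gives the final conditions. For $\psi\in C^1$, write $\Lambda(z,u)=\nabla\psi(z)\cdot F(z,u)+r(x,u)$.

Let $\bu$ be optimal at $z\in\Sa$, with $t<T$. Along some sequence $s\downarrow0$, the averages $\frac1s\int_t^{t+s}\bu$ converge to some $u\in\U$. Then $(\zeta(t+s)-z)/s\to F(z,u)$, so $u\in\U_s^*(z)$. In particular, this compact set is nonempty. If $V-\psi$ has a local minimum at $z$, then for small $s$,
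\[
\psi(\zeta(t+s))-\psi(z)\le V(\zeta(t+s))-V(z)=-\int_t^{t+s}r\,d\tau .
\]
Dividing by $s$ and using Jensen's inequality gives $\Lambda(z,u)\le0$, the supersolution inequality.

Now let $V^*-\psi$ have a local maximum equal to $0$ at $z_0$, with $t_0<T$. Suppose $\partial_t\psi+H_0^*<-3\theta<0$ there. Choose an open ball $B\subset\{t<T\}$ about $z_0$ on which $|\Lambda(z,u)-\Lambda(z_0,u)|\le\theta$ for all $u$. Shrink it so that $V(z)\le\psi(z)$ and $\min_{\U_s^*(z)}\Lambda(z,\cdot)<-3\theta$ for $z\in\Sa\cap B$. The compact convex set $\U'=\{u\in\U:\Lambda(z_0,u)\le-2\theta\}$ then meets $\U_s^*(z)$ for every $z\in\Sa\cap B$, and $\Lambda\le-\theta$ on $B\times\U'$.

The local viability theorem \cite[Ch.~3]{aubin} states that a differential inclusion with a continuous, compact and convex valued right-hand side has local solutions in a locally compact set, provided the right-hand side meets the contingent cone at every point of the set. So from each $z\in\Sa\cap B$, some control with values in $\U'$ keeps $\zeta$ in $\Sa$ until it leaves $B$. For $z$ near $z_0$, this takes longer than a fixed time $s>0$. Hence
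\[
V(z)\le\int_t^{t+s}r\,d\tau+\psi(\zeta(t+s))\le\psi(z)-\theta s ,
\]
which contradicts $V^*(z_0)=\psi(z_0)$.
\end{IEEEproof}

\section{Case Study}\label{sec:case}

We study two planar systems in closed form. The first shows that Theorem~\ref{thm:main}(ii) is false for equation \eqref{eq:hard}, even under lower hemicontinuity. The second compares our formulation with that of \cite{wdb} and with continuous penalties.

\subsection{Lower Hemicontinuity Gives Neither Continuity nor Uniqueness}

Let $a:\R\to[-1,1]$ be Lipschitz and let $b=a^{1/3}$ be its real cube root. Take $r=0$, $\phi=\arctan x_1$, $\U=\{u:u_1^4\le u_2\le1\}$, and
\[
\dot x_1=u_1,\qquad\dot x_2=-u_2+4a(x_1)u_1-3|a(x_1)|^{4/3}.
\]
The standing assumptions hold. By Young's inequality, $\dot x_2\le0$, with equality exactly when $u=(b(x_1),b(x_1)^4)$. The equation $\dot x_1=b(x_1)$ has solutions by Peano's theorem, so $x_2$ can always be held constant.

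\textit{Failure of continuity.} Let $a(x_1)=\max\{-1,\min\{x_1,1\}\}$ and $l=x_2$. Then $V_s=x_2$ is smooth. The set $\U_s^*$ equals $\U$ for $x_2>0$ and $\{(b,b^4)\}$ for $x_2=0$, so it is lower hemicontinuous. On $\{x_2=0\}$, the safe trajectories are the solutions of $\dot x_1=b(x_1)$. From $x_1>0$ they stay positive, so $V>0$. From $x_1=0$, one of them becomes negative at once, so $V<0$ for $t<T$. Thus $V$ is discontinuous, contrary to the continuity asserted in the proof of \cite[Thm.~2]{wdb}. A comparison principle like that of Theorem~\ref{thm:main}(ii) forces solutions to be continuous. So no equation that has one can be exact at every safe state of this system.

\textit{Failure of uniqueness.} We adapt a transport example of Crandall and Lions \cite{cl}. Let $\mathcal C$ be the middle-thirds Cantor set, $a=\min\{1,\dist(\cdot,\mathcal C)\}$, and $l=-|x_2|$. Now $\Sa=\{x_2=0\}$, the map $\U_s^*=\{(b,b^4)\}$ is continuous, and \eqref{eq:hard} reads
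\[
\partial_tw+b(x_1)\,\partial_{x_1}w=0 .
\]
The function $1/b$ is locally integrable because $\sum_k2^k3^{-2k/3}<\infty$. Let $\varrho$ be the Cantor function, extended by constants. For $\alpha\ge0$, the map
\[
\Theta_\alpha(y)=\int_0^y\frac{ds}{b(s)}+\alpha\varrho(y)
\]
is an increasing homeomorphism of $\R$. Its inverse $X_\alpha$ solves $X'=b(X)$. This is clear when $X\notin\mathcal C$. When $X(s)\in\mathcal C$, it follows from $|X(s')-X(s)|\le|s'-s|\max b$, with the maximum taken between $X(s)$ and $X(s')$. Define
\[
w_\alpha(x_1,t)=\arctan X_\alpha\big(\Theta_\alpha(x_1)+T-t\big).
\]
This function is continuous and equals $\phi$ at time $T$. It is constant along a $C^1$ curve with velocity $(b,1)$ starting at each point, so it satisfies both viscosity inequalities. For $t<T$, $w_\alpha(0,t)$ is strictly decreasing in $\alpha$, because $\varrho>0$ on $(0,\infty)$. Hence \eqref{eq:hard} has infinitely many continuous solutions.

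In both examples, Proposition~\ref{prop:classes}(a) applies. So \eqref{eq:hjb} has exactly one solution, and it increases to $V$ on $\Sa$ as $\lambda\to\infty$.

\subsection{Passing an Obstacle in a Current}\label{sec:diamond}

Let $\dot x_1=1$, $\dot x_2=u\in[-1,1]$, $T=2$, $r=0$, and $\phi=\max\{-3,\min\{x_2,3\}\}$. The constraint $l=2|x_1|+|x_2|-1$ describes a diamond-shaped obstacle. Every control gives $\dot l\le-1$ for $x_1<0$ and $\dot l\ge1$ for $x_1>0$. So the inward and outward pointing conditions both fail. It also follows that
\[
V_s=|x_2|-x_1-1\quad\text{for }t-T\le x_1\le0,\qquad V_s=l\quad\text{for }x_1\ge0 .
\]

\textit{The formulation of \cite{wdb}.} The function $V_s$ is not $C^1$. For $0<t<1$ and small $s>0$, we have $\U_s^*=\{1\}$ at $(-1+s,s,t)$ and $\U_s^*=\{-1\}$ at $(-1+s,-s,t)$. Both points tend to $(-1,0,t)\in\Sa$. So no map with nonempty values contained in $\U_s^*$ is lower hemicontinuous. In particular, the safe, maximal, and lower hemicontinuous set of controls sought in \cite[Note~2]{wdb} does not exist here.

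\textit{Our formulation.} Proposition~\ref{prop:classes}(c) applies at every margin, so Theorem~\ref{thm:main}(ii) holds. Start from $z_0=(-1,1,0)$. Along any trajectory, the minimum of $l$ is $x_2(1)-1\in[-1,1]$. Hence $V^c(z_0)=\max\{c,-1\}$ for $c\le1$, and $\kappa^c(z_0)\le1$. By Theorem~\ref{thm:equiv}(iii), any $\lambda>1$ gives the exact value and the exact optimal controls at $z_0$, for every feasible margin.

\textit{Continuous penalties.} Fix $|c|<1$ and add to $r$ any continuous penalty $R(z,u)$ that vanishes for $z\in\Sa^c$. For small $\delta>0$, apply $u=c-\delta$ on $[0,1]$ and $u=-1$ on $[1,2]$. Then $J=c-\delta$. Along this trajectory,
\[
V_s=1-(1-c+\delta)\tau\quad\text{on }[0,1],\qquad V_s\ge c-\delta+(\tau-1)\quad\text{on }[1,2].
\]
The trajectory is therefore outside $\Sa^c$ for a time $O(\delta)$, at a distance $O(\delta)$. It pays $o(\delta)$ and saves $\delta$. So the penalized value at $z_0$ is strictly below $V^c(z_0)$, for every such penalty and every margin in $(-1,1)$. A running penalty that is exact in this example must be discontinuous.

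\section{Conclusion}

We turned the tolerance in the control-constrained formulation into a priced control. Under a tangency condition weaker than lower hemicontinuity, and without controllability, the resulting HJB-PDE has a comparison principle in the original dimension. Its solution equals the state-constrained value wherever the price exceeds the calmness constant.

The result has limits. At a prescribed margin the calmness constant can be infinite, and there we prove only monotone convergence of the values. We do not know whether every Lipschitz constraint admits a tangential violation function. For general constraints, our results on \eqref{eq:hjb} are Theorems~\ref{thm:main}(i) and~\ref{thm:margin}. Finally, we have no convergence rate for the scheme \eqref{eq:scheme} and have not tested it numerically. A modulus of continuity for $V_\lambda$ would be a natural first step toward such a rate.

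\end{document}
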